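# How Many Clients Does Zeroth-Order Federated Learning Need? Near-Optimal Bounds for Irregular Client Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeroth-order federated learning is meant for losses that have no usable gradient, yet its standard analysis assumes that every client loss is smooth. We study independent, identically distributed clients whose losses may be discontinuous, and impose regularity only on the population objective. The error of a client then persists under repeated queries, so the number of clients is the limiting resource. We determine this number, up to logarithmic factors, in two settings on $\mathbb R^d$. First, let the losses lie in $[0,1]$ and let the population objective be $L$-smooth and possibly non-convex. For $\varepsilon^2\le L/64$, a polynomial-time algorithm finds an $\varepsilon$-stationary point with $\tilde O(dL^2/\varepsilon^4)$ clients in $\tilde O(L/\varepsilon^2)$ rounds. This number of clients is optimal even with unlimited queries. Second, let the losses have pointwise variance at most one, and let the population objective be convex and 1-Lipschitz with a minimizer in the unit ball. For $\varepsilon\le1/8$ and $d$ large compared with $\log(1/\varepsilon)$, the optimal number of clients for $\varepsilon$-minimization with polynomially many queries is $\tilde\Theta(\min\{d/\varepsilon^4,d^2/\varepsilon^2\})$, whereas exhaustive search needs only $\tilde O(d/\varepsilon^2)$. This gap is unconditional. Its proof uses heavy-tailed errors.

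**Keywords:** black-box optimization; federated learning; persistent noise; sample complexity; statistical–computational gap

**MSC:** 68W40; 90C56; 68Q32

## 1. Introduction

In federated learning (FL), a server trains a model with the help of clients who keep their data. When the clients can evaluate their losses but cannot differentiate them, one uses zeroth-order (ZO) methods. Two examples are FedZO [1] and its adaptive successor ZO-AdaFL, due to Xie et al. [2]. Xie et al. name non-smooth and discrete objectives as a reason to use such methods. Their analysis, however, takes each client loss to be smooth, and they list errors in the evaluations as a limitation.

Their application, a universal black-box attack, shows why this matters. The fraction of a client's images that remain correctly classified after a perturbation $x$ is a piecewise constant function of $x$. Its population average can nevertheless be smooth, because it is a convolution of indicator functions with data densities. Each client thus holds an irregular version of a regular objective. Querying the same client again does not reduce its error, while averaging over clients does.

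This paper asks how many clients are needed, and whether efficient algorithms need more of them than exhaustive search. For losses in $[0,1]$ with a 1-smooth mean, the standard approaches give the following counts.

1. Estimating one gradient to accuracy $\varepsilon$ takes about $d/\varepsilon^4$ clients. Using new clients in each of the $1/\varepsilon^2$ descent steps costs $d/\varepsilon^6$.
2. One can instead reuse $m$ clients and smooth their average loss, as in Jin et al. [3]. Over a fine grid the average has error about $\sqrt{d/m}$, and smoothing tolerates an error of $\varepsilon^2/\sqrt d$. This costs $d^2/\varepsilon^4$.

We show that neither extra factor is necessary. As in Adam, our method adapts to second moments, but it uses them to choose the query directions. The main contributions are the following.

- For a smooth non-convex objective and losses in $[0,1]$, we give a polynomial-time algorithm that uses $\tilde O(dL^2/\varepsilon^4)$ clients when $\varepsilon^2\le L/64$ (Theorem 1). We prove a matching lower bound against algorithms with unlimited queries (Theorem 3).
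- For a convex 1-Lipschitz objective with a minimizer in the unit ball, and losses of pointwise variance at most one, we give polynomial-time algorithms that use $\tilde O(\min\{d/\varepsilon^4,d^2/\varepsilon^2\})$ clients (Theorem 2).
- In the same convex setting, for $\varepsilon\le 1/8$ and $d$ large compared with $\log(1/\varepsilon)$, we prove that this count is optimal for polynomially many queries (Theorem 4). It exceeds the count for exhaustive search by a factor $\min\{\varepsilon^{-2},d\}$, up to logarithms.

Section 2 reviews related work. Section 3 gives the model and the algorithms. Section 4 contains the convergence analysis, and Section 5 the lower bounds. Section 6 concludes. The longer proofs are in the appendices, and Table 1 lists the notation.

**Table 1.** Notation.

| Notation | Definition |
|---|---|
| $m$, $d$ | Number of clients and dimension. |
| $f_i$, $f$ | Loss of client $i$ and population objective. |
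| $\mu$ | Finite-difference radius. |
| $T$, $Q$ | Number of descent iterations and total number of queries. |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm, and Frobenius norm. |
| $C$, $c$ | Positive absolute constants that may change between lines. |
| $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ | Bounds up to polylogarithmic factors in the parameters. |

## 2. Related Work

### 2.1. Zeroth-Order and Federated Optimization

The classical two-point analyses [4,5] and their federated versions [1,2] assume that each sample loss is smooth or Lipschitz. Xia and Yuan [6] recently proved tight query lower bounds for the non-convex theory, allowing samples to be reused. We count distinct samples instead of queries, and assume no regularity of an individual sample.

One-point bandit methods also apply to irregular losses, by spending one client per query. Flaxman et al. [7] introduced the smoothing estimator used for part of Theorem 2. For sub-Gaussian noise, Lattimore and György [8] obtained $\tilde O(d^3/\varepsilon^2)$ samples for our convex class of objectives. A recent preprint [9] reports a subcubic dependence on $d$, and Rajaraman and Han [10] prove a one-point regret lower bound of order $d^{4/3}\sqrt T$ for long horizons. Our Algorithm 2 is a variant of the second-order method of [8]. We show that many queries to each client make its second moments dimension-free, and we give a short analysis that needs only bounded variance.

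### 2.2. Optimization with Persistent Errors

Another line of work optimizes a function from one fixed, uniformly close approximation. Belloni et al. [11] treat the convex case. Risteski and Li [12] show that the largest error tolerated there with polynomially many queries is $\tilde\Theta(\max\{\varepsilon^2/\sqrt d,\varepsilon/d\})$. Theorem 4 combines a hidden-cone construction of their type with a standard rare-event argument.

The closest non-convex work is that of Jin et al. [3]. They determine the tolerable error for finding second-order stationary points, and show that polynomial algorithms lose a factor of $d$ against exhaustive search. Their algorithm sees only the average loss. Theorem 1 concerns first-order stationarity and uses the differences between individual losses.

### 2.3. Sample Reuse and Mean Estimation

Reusing clients is a problem of adaptive data analysis [13]. Robust gradient estimates combined with a union bound over a net appear, for example, in [14]. We use the sub-Gaussian mean estimator of Lugosi and Mendelson [15], in the polynomial-time form due to Hopkins [16]. Finite differences along random orthogonal directions are studied in [17].

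Recursion on the top half of a covariance spectrum comes from Lai, Rao and Vempala [18], who project a fixed set of data vectors. We take new measurements in each smaller subspace, which halves the bound on the total variance.

## 3. Zeroth-Order Federated Optimization with Irregular Losses

### 3.1. Problem Formulation

The client losses $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ are independent, identically distributed, jointly measurable random functions. The problem is

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E[f_i(x)].\tag{1}$$

A query $(i,x)$, for any $x\in\mathbb R^d$, returns $f_i(x)$. Algorithms may be randomized and fully adaptive, and may query a client many times. Running time is counted in real arithmetic, with Gaussian sampling and eigendecomposition available at polynomial cost.

For an orthonormal family $U=(u_1,\dots,u_r)$ and a function $F$, define

$$\hat\nabla_U F(x)=\sum_{k=1}^r\frac{F(x+\mu u_k)-F(x-\mu u_k)}{2\mu}\,u_k .\tag{2}$$

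### 3.2. Subspace-Halving Algorithm

Suppose that $|f_i-f|\le\sigma$. The error in (2) has total variance at most $r\sigma^2/\mu^2$. All of it may lie in one direction, which makes reuse dangerous. However, at least half of the covariance eigenvalues are $O(\sigma^2/\mu^2)$. The algorithm keeps the estimate on that half and measures the other half again.

Let $J=\lfloor\log_2d\rfloor+1$ and $r_j=\lfloor d/2^{j-1}\rfloor$, so that $r_{J+1}=0$ and $\sum_jr_j\le2d$. A *panel* of $n$ clients is used in every iteration. The other clients are *pilots*, and each is used once. An iteration at $x$ has three parts.

**Direction Selection:** Start from $V_1=\mathbb R^d$. At level $j$, the server draws a uniformly random orthonormal basis $U_j$ of $V_j$ and takes $q_j$ new pairs $(a,a')$ of pilots. It computes

$$Y_a=\frac{\hat\nabla_{U_j}f_a(x)-\hat\nabla_{U_j}f_{a'}(x)}{\sqrt2},\qquad \hat\Sigma_j=\frac1{q_j}\sum_aY_aY_a^\top .\tag{3}$$

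The subspace $V_{j+1}$ is spanned by the top $r_{j+1}$ eigenvectors of $\hat\Sigma_j$ in $V_j$. Let $P_j$ be the orthogonal projector onto $V_j\cap V_{j+1}^\perp$. Then $\sum_jP_j=I$.

**Local Estimation:** Each panel client $i$ uploads

$$X_i=\sum_{j=1}^JP_j\hat\nabla_{U_j}f_i(x).\tag{4}$$

**Global Update:** The server combines the $X_i$ with the estimator of Fact 1 in Section 4, takes a normalized step, and rounds to a lattice.

---

**Algorithm 1** Subspace halving

**Require:** accuracy $\varepsilon$ and the parameters in (7).

1. Set $x_1=0$.
2. For $t=1,\dots,T$:
   - For $j=1,\dots,J$, construct $U_j$, $V_{j+1}$ and $P_j$ at $x_t$ using (3).
   - Collect $X_1,\dots,X_n$ by (4), and set $\hat g_t=\mathrm{Mean}_{\delta'}(X_1,\dots,X_n)$.
   - If $\|\hat g_t\|\le3\varepsilon/4$, return $x_t$.
   - Let $x_{t+1}$ be a point of $\frac{\alpha}{4\sqrt d}\mathbb Z^d$ nearest to $x_t-\alpha\hat g_t/\|\hat g_t\|$.
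3. Return $x_T$.

---

### 3.3. Second-Order Algorithm for Convex Objectives

The convex algorithm maintains a center $x$ and an invertible matrix $A$. Client $i$ draws $K=d^2$ independent pairs $(z_k,z_k')$ of independent standard Gaussian vectors. It computes $y_k=f_i(x+Az_k)-f_i(x+Az'_k)$ and returns

$$\hat g=\frac1K\sum_{k=1}^Ky_kz_k,\qquad \hat H=\frac1K\sum_{k=1}^Ky_k(z_kz_k^\top-I).\tag{5}$$

---

**Algorithm 2** Second-order method with one client per round

**Require:** the step sizes $\eta,\kappa$ in (10).

1. Set $x_1=0$ and $A_1=I/\sqrt d$.
2. For $t=1,\dots,m$, obtain $(\hat g_t,\hat H_t)$ from client $t$ at $(x_t,A_t)$. Put $\tilde H_t=\hat H_t\mathbf 1\{\|\hat H_t\|_F\le1/(2\kappa)\}$ and update

$$x_{t+1}=x_t-\eta A_t\hat g_t,\qquad A_{t+1}=A_t(I+\kappa\tilde H_t)^{-1}.\tag{6}$$

3. Return $\bar x=\frac1m\sum_{t=1}^mx_t$.

---

## 4. Convergence Analysis

The non-convex results use Assumptions 1 and 2. The convex results use Assumptions 3 and 4.

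**Assumption 1** (Smooth Population). *The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2** (Bounded Error). *For every $x$, $|f_i(x)-f(x)|\le\sigma$.*

For losses in $[0,1]$, one may take $\sigma=\Delta=1$.

**Assumption 3** (Convex Population). *The function $f$ is convex and 1-Lipschitz, and has a minimizer $x^*$ with $\|x^*\|\le1$.*

**Assumption 4** (Bounded Variance). *For every $x$, $\mathbb E(f_i(x)-f(x))^2\le1$.*

None of these assumptions restricts how the errors of one client at different points are correlated. We use three published facts.

**Fact 1** ([16]). *If $n\ge C\log(1/\delta')$, there is a polynomial-time estimator $\mathrm{Mean}_{\delta'}$ with the following property. Given $n$ i.i.d. vectors with covariance $\Sigma$, with probability at least $1-\delta'$ its distance from their expectation is at most $C\sqrt{(\operatorname{tr}\Sigma+\|\Sigma\|\log(1/\delta'))/n}$.*

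**Fact 2** ([19]). *Let $Z_1,\dots,Z_q$ be independent $r\times r$ matrices with $0\preceq Z_a\preceq RI$ and $\mathbb EZ_a=I$. Then $\frac1q\sum_aZ_a\succeq\frac12I$ with probability at least $1-re^{-q/(8R)}$.*

**Fact 3** ([20,21]). *Let $u$ be uniform on the unit sphere of $\mathbb R^r$, $r\ge2$. If $b$ is 1-Lipschitz with $\mathbb Eb(u)=0$, then $\mathbb P(|b(u)|>t)\le2e^{-(r-1)t^2/2}$. For a unit vector $w$, $\mathbb P(|\langle u,w\rangle|>t)\le2e^{-rt^2/2}$.*

### 4.1. Non-Convex Objectives

For a failure probability $\delta\in(0,1/2)$ and a sufficiently large absolute constant $C_0$, set

$$\begin{gathered}
T=\Big\lfloor\frac{20L\Delta}{\varepsilon^2}\Big\rfloor+1,\quad \ell=\log\frac{12dT}{\delta},\quad \alpha=\frac{\varepsilon}{4L},\quad \mu=\frac{\varepsilon}{16L\sqrt{J\ell}},\quad q_j=\lceil24r_j\ell\rceil,\\
\delta'=\frac{\delta}{2T(34T)^d},\qquad n=\Big\lceil C_0\Big(1+\frac{J^2\ell L^2\sigma^2}{\varepsilon^4}\Big)\log\frac1{\delta'}\Big\rceil .
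\end{gathered}\tag{7}$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and fix $x$. With probability at least $1-6de^{-\ell}$ over the bases and pilots, the vector (4) of an independent client satisfies, conditionally on them,*

$$\|\mathbb EX_i-\nabla f(x)\|\le2L\mu\sqrt{J\ell},\qquad \operatorname{Cov}(X_i)\preceq\frac{9J\sigma^2}{\mu^2}I .\tag{8}$$

**Proof.** See Appendix A. $\square$

The covariance bound in (8) holds in every direction. In Fact 1, a failure probability of $e^{-\tilde O(d)}$ therefore costs only logarithmically more than the bound on the trace term. This is small enough for a union bound over every point that the algorithm could visit.

**Lemma 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every iteration executed by Algorithm 1 satisfies $\|\hat g_t-\nabla f(x_t)\|\le\varepsilon/4$.*

**Proof.** See Appendix B. $\square$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 1 returns $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$. The number of clients is at most*

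$$n+100\,d\ell T=\tilde O\Big(\frac{dL^2\sigma^2}{\varepsilon^4}+\frac{dL\Delta}{\varepsilon^2}+d\Big).\tag{9}$$

*The algorithm runs in polynomial time and uses at most $T(J+1)$ rounds. In each round, a client makes at most $4d$ queries and uploads one vector in $\mathbb R^d$. For losses in $[0,1]$ and $\varepsilon^2\le L$, the bound (9) is $\tilde O(dL^2/\varepsilon^4)$.*

**Proof.** See Appendix B. $\square$

**Remark 1.** In terms of the iteration count and the panel size, the guarantee reads

$$\|\nabla f(\hat x)\|^2=\tilde O\big(L\Delta/T+L\sigma\sqrt{d/n}\big).$$

This is convergence at rate $1/T$ to a neighborhood of stationarity, the form sought in [2], for clients that need not even be continuous. The server does have to broadcast the bases and subspaces, which takes $O(d^2)$ numbers per iteration.

**Remark 2.** Isotropic smoothing does not give the uniform accuracy used in Lemma 2. Write $x=(z,y)\in\mathbb R^{d-1}\times\mathbb R$. Let $\xi_i(z)$ be a random sign, constant on each orthant and independent across orthants, and let

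$$f_i(x)-f(x)=\sigma\xi_i(z)\sin(\sqrt d\,y/\mu).$$

For $m\ge d$, the largest average sign over the orthants has order $\sqrt{d/m}$. Convolve the average loss with $N(0,\mu^2I/d)$. At a point of that orthant within $O(\mu\sqrt{\log d})$ of the origin, the gradient error has order $\sigma d/(\mu\sqrt m)$. Up to logarithms, this is $\sqrt d$ times the statistical error of our estimator.

### 4.2. Convex Objectives

For a small absolute constant $c_1$ and a large absolute constant $C_1$, set

$$\Lambda=\log(2dm),\quad\lambda=2\sqrt\Lambda,\quad D=C_1d\Lambda^{3/2},\quad\kappa=\frac{c_1}{\lambda\sqrt m},\quad\eta=\kappa\lambda D .\tag{10}$$

Given $(x,A)$ and $z\sim N(0,I)$, write

$$g=\mathbb E[f(x+Az)z],\qquad H=\mathbb E[f(x+Az)(zz^\top-I)],\qquad v=A^{-1}(x^*-x).$$

**Lemma 3.** *Suppose Assumptions 3 and 4 hold and $\|A\|_F\le10$. Then $\mathbb E\hat g=g$, $\mathbb E\hat H=H$, and $\mathbb E\|\hat g\|^2+\mathbb E\|\hat H\|_F^2\le M$ for an absolute constant $M$.*

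**Proof.** See Appendix C. $\square$

**Lemma 4.** *Suppose Assumption 3 holds, $\|A\|_F\le10$ and $\|v\|\le D$. Then $H\succeq0$, $\|A^{-\top}H\|_F\le1$, and*

$$\langle g,v\rangle+\frac{v^\top Hv}{\lambda D}\le-\big(f(x)-f(x^*)\big)+2\operatorname{tr}H+\frac{CD}{m}.\tag{11}$$

**Proof.** See Appendix C. $\square$

**Theorem 2.** *Suppose Assumptions 3 and 4 hold. With probability at least $0.96$, Algorithm 2 satisfies*

$$f(\bar x)-f(x^*)\le\frac{Cd\log^{3/2}(2dm)}{\sqrt m}.\tag{12}$$

*For $\varepsilon\in(0,1)$, an $\varepsilon$-minimizer can be found with probability at least $2/3$:*

*(a) in polynomial time, with $\tilde O(\min\{d/\varepsilon^4,d^2/\varepsilon^2\})$ clients;*

*(b) with exponentially many queries and $O(d\varepsilon^{-2}\log(5/\varepsilon))$ clients.*

**Proof.** See Appendix D. $\square$

## 5. Lower Bounds

### 5.1. Non-Convex Objectives

**Theorem 3.** *Let $\varepsilon^2\le L\min\{\sigma,\Delta\}/64$. Suppose an algorithm finds an $\varepsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2. Then*

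$$m>2^{-15}\,\frac{dL^2\sigma^2}{\varepsilon^4}.$$

*This holds even if the algorithm is given the entire functions $f_1,\dots,f_m$, and even for losses with values in $[0,\sigma]$.*

**Proof.** See Appendix E. $\square$

Theorem 1 is therefore optimal up to logarithms whenever $\varepsilon^2\le L\min\{\Delta,\sigma^2/\Delta\}/64$. For losses in $[0,1]$, this is the whole range $\varepsilon^2\le L/64$.

### 5.2. Convex Objectives

**Theorem 4.** *Let $\varepsilon\le1/8$ and $\tau=\sqrt{2\log(16(Q+1))/d}\le1/4$. Suppose an algorithm makes at most $Q$ queries and finds an $\varepsilon$-minimizer with probability at least $2/3$ on every instance satisfying Assumptions 3 and 4. Then*

$$m>\frac1{128\,\varepsilon^2\tau^2(2\varepsilon+\tau)^2}\ \ge\ c\min\Big\{\frac{d}{\varepsilon^4\log(Q+2)},\ \frac{d^2}{\varepsilon^2\log^2(Q+2)}\Big\}.\tag{13}$$

**Proof.** See Appendix E. $\square$

**Remark 3.** Fix a sufficiently large constant $k$ and let $Q=(d/\varepsilon)^k$. The condition on $\tau$ holds once $d\ge Ck\log(d/\varepsilon)$. Theorems 2(a) and 4 then give the optimal count $\tilde\Theta(\min\{d/\varepsilon^4,d^2/\varepsilon^2\})$. Moreover, when $\varepsilon\le\min\{1/8,d^{-1/4}\}$, (13) shows that matching the count in Theorem 2(b) requires $\exp(\tilde\Omega(\sqrt d))$ queries.

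## 6. Conclusions and Future Work

We determined, up to logarithms, how many irregular clients are needed in two basic problems. For smooth non-convex objectives with losses in $[0,1]$, learning the query directions lets a polynomial-time method reach the statistical limit. For convex objectives with bounded-variance losses, the statistical limit is out of reach of polynomially many queries, and we identified the best count that such algorithms can achieve.

The two results use different error assumptions, and the two remaining combinations are not settled here. Lemma 1 needs bounded errors so that a few pilots can learn the covariance. Theorem 4 uses rare clients with large errors, so it does not exclude an efficient convex algorithm with $\tilde O(d/\varepsilon^2)$ bounded clients. It would also be useful to reduce the broadcast cost of Algorithm 1 and the number of rounds of Algorithm 2.

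## Appendix A

**Proof of Lemma 1.** Put $s=\sigma/\mu$. Fix a level $j$, condition on all earlier levels, and write $r=r_j$.

*Bias.* Define

$$b(u)=\frac{f(x+\mu u)-f(x-\mu u)}{2\mu}-\langle\nabla f(x),u\rangle .$$

This function is odd. Its gradient is $\frac12(\nabla f(x+\mu u)+\nabla f(x-\mu u))-\nabla f(x)$, so it is $L\mu$-Lipschitz on the unit ball.

Each vector $u_k$ of $U_j$ is uniform on the unit sphere of $V_j$. For $r\ge2$, Fact 3 gives $|b(u_k)|\le2L\mu\sqrt{\ell/r}$ except with probability $2e^{-\ell}$. For $r=1$ this bound always holds, since $|b(u_k)|\le L\mu$. Let $\Pi_j$ be the orthogonal projector onto $V_j$. Except with probability $2re^{-\ell}$,

$$\|\hat\nabla_{U_j}f(x)-\Pi_j\nabla f(x)\|^2=\sum_kb(u_k)^2\le4\ell L^2\mu^2 .\tag{A1}$$

*Covariance.* Condition also on $U_j$, and regard all matrices as operators on $V_j$. Let $\Sigma_j=\operatorname{Cov}(\hat\nabla_{U_j}f_i(x))$. By Assumption 2, $\|\hat\nabla_{U_j}(f_i-f)(x)\|^2\le rs^2$. The function $f$ cancels in (3), so

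$$\|Y_a\|^2\le2rs^2,\qquad \mathbb EY_aY_a^\top=\Sigma_j.$$

The matrices

$$Z_a=(\Sigma_j+s^2I)^{-1/2}(Y_aY_a^\top+s^2I)(\Sigma_j+s^2I)^{-1/2}$$

have mean $I$ and satisfy $0\preceq Z_a\preceq3rI$. By Fact 2 and the choice of $q_j$, except with probability $re^{-\ell}$,

$$\Sigma_j\preceq2\hat\Sigma_j+s^2I .$$

Since $\operatorname{tr}\hat\Sigma_j\le2rs^2$, all eigenvalues of $\hat\Sigma_j$ after the largest $\lfloor r/2\rfloor$ are at most $4s^2$. Hence

$$P_j\Sigma_jP_j\preceq9s^2P_j .\tag{A2}$$

*Combining the levels.* Both (A1) and (A2) hold for all $j$, except with probability $3e^{-\ell}\sum_jr_j\le6de^{-\ell}$. We have

$$\mathbb EX_i-\nabla f(x)=\sum_jP_j\big(\hat\nabla_{U_j}f(x)-\Pi_j\nabla f(x)\big).$$

The summands are orthogonal, so (A1) gives the first bound in (8). For a unit vector $w$, the triangle inequality for standard deviations and (A2) give

$$\sqrt{\operatorname{Var}\langle w,X_i\rangle}\le\sum_j3s\|P_jw\|\le3s\sqrt J .$$

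This is the second bound. $\square$

## Appendix B

**Proof of Lemma 2.** Rounding moves a point by at most $\alpha/8$. Thus $x_1,\dots,x_T$ lie in the deterministic set $\mathcal G$ of lattice points of norm at most $9\alpha T/8$. The lattice cubes centered at these points lie in a ball of radius $2\alpha T$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so

$$|\mathcal G|\le(8\sqrt{2\pi e}\,T)^d\le(34T)^d .$$

Let $\omega_t$ consist of the pilot losses of iteration $t$ and the randomness used for its bases. For every $x\in\mathcal G$, consider the directions and the estimate $\hat g_t(x)$ that iteration $t$ would produce at $x$. Call $(t,x)$ *good* if (8) holds for these directions. This event depends only on $\omega_t$.

The iterate $x_t$ is independent of $\omega_t$. By Lemma 1, all visited pairs $(t,x_t)$ are good, except with probability $6dTe^{-\ell}=\delta/2$.

Now fix a deterministic pair $(t,x)$ and condition on $\omega_t$. The panel is independent of $\omega_t$, so $X_1,\dots,X_n$ are i.i.d. If $(t,x)$ is good, then (8) and Fact 1 give, except with probability $\delta'$,

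$$\|\hat g_t(x)-\nabla f(x)\|\le\frac\varepsilon8+\frac{C\sigma}{\mu}\sqrt{\frac{J(d+\log(1/\delta'))}{n}}\le\frac\varepsilon4 .$$

The last step uses $\log(1/\delta')\ge d$ and (7). A union bound makes this true at all good pairs, except with probability $T|\mathcal G|\delta'\le\delta/2$. Intersecting the two events proves the lemma. $\square$

**Proof of Theorem 1.** Work on the event of Lemma 2. If the stopping test succeeds, then $\|\nabla f(x_t)\|\le\varepsilon$.

Otherwise $\|\hat g_t\|>3\varepsilon/4$. The step $p=x_{t+1}-x_t$ satisfies $\|p\|\le9\alpha/8$ and $\langle\hat g_t,p\rangle\le-\frac78\alpha\|\hat g_t\|$. By smoothness,

$$\begin{aligned}
f(x_{t+1})-f(x_t)&\le\langle\hat g_t,p\rangle+\frac\varepsilon4\|p\|+\frac L2\|p\|^2\\
&\le\Big(-\frac{21}{32}+\frac9{32}+\frac{81}{512}\Big)\alpha\varepsilon\le-\frac{\varepsilon^2}{20L}.
\end{aligned}$$

Taking $T$ such steps would decrease $f$ by more than $\Delta$. The stopping test therefore succeeds in some iteration.

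Each iteration has $J$ pilot rounds and one panel round, and uses $2\sum_jq_j\le100d\ell$ pilots. A client makes at most $2\sum_jr_j\le4d$ queries in a round. The remaining work is linear algebra and the estimator of Fact 1. $\square$

## Appendix C

**Proof of Lemma 3.** Let $\Phi(z)=(z,zz^\top-I)$, with squared norm $\|z\|^2+\|zz^\top-I\|_F^2$. Let $\psi(z)=f_i(x+Az)-f(x)$. Since $\mathbb E\Phi=0$, the mean of $(\hat g,\hat H)$ given the client is $\mathbb E_z[\psi\Phi]$. Averaging over the client proves unbiasedness.

The functions $z_a$, $z_az_b$ for $a<b$, and $(z_a^2-1)/\sqrt2$ are orthonormal under the Gaussian measure. Bessel's inequality gives $\|\mathbb E_z[\psi\Phi]\|^2\le2\mathbb E_z\psi^2$. By Assumptions 3 and 4, $\mathbb E\psi^2\le\|A\|_F^2+1$.

The expected conditional variance of $(\hat g,\hat H)$ is at most

$$\frac1K\mathbb E\big[y_1^2\|\Phi(z_1)\|^2\big]\le\frac1K\mathbb E\big[(\|A(z_1-z_1')\|^2+4)\|\Phi(z_1)\|^2\big]\le\frac{Cd^2}K .$$

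The last step uses Cauchy–Schwarz, $\mathbb E\|A(z_1-z_1')\|^4\le C\|A\|_F^4$ and $\mathbb E\|\Phi\|^4\le Cd^4$. Since $K=d^2$, adding the two contributions proves the lemma. $\square$

**Proof of Lemma 4.** The argument does not use the optimality of $x^*$. By mollifying $f$ and passing to the uniform limit, we may assume that $f$ is smooth with bounded Hessian.

The function $\varphi(z)=f(x+Az)$ is convex and 10-Lipschitz. Gaussian integration by parts gives

$$g=\mathbb E\nabla\varphi,\qquad H=\mathbb E\nabla^2\varphi=A^\top\mathbb E[\nabla f(x+Az)z^\top].$$

Thus $H\succeq0$, and Bessel's inequality gives $\|A^{-\top}H\|_F^2\le\mathbb E\|\nabla f\|^2\le1$.

Define two nonnegative functions,

$$\beta(z)=\varphi(v)-\varphi(z)-\langle\nabla\varphi(z),v-z\rangle,\qquad \chi(z)=\operatorname{tr}\nabla^2\varphi(z).$$

Then $\mathbb E\chi=\operatorname{tr}H$. Since $\mathbb E\varphi\ge f(x)$ and $\mathbb E\langle\nabla\varphi,z\rangle=\operatorname{tr}H$,

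$$\mathbb E\beta\le f(x^*)-f(x)-\langle g,v\rangle+\operatorname{tr}H .\tag{A3}$$

If $v=0$, this proves (11). Otherwise, integration by parts gives

$$\mathbb E[\langle\nabla\varphi,v\rangle\langle z,v\rangle]=v^\top Hv,\qquad \mathbb E[\langle\nabla\varphi,z\rangle\langle z,v\rangle]=\mathbb E[\chi\langle z,v\rangle]+\langle g,v\rangle .$$

Put $\zeta=\langle z,v\rangle/\|v\|$, a standard normal variable. These identities imply

$$\frac{v^\top Hv}{\|v\|}=\mathbb E[(\chi-\beta)\zeta]\le\lambda\,\mathbb E[\chi+\beta]+\mathbb E[\chi(\zeta-\lambda)_+]+\mathbb E[\beta(-\zeta-\lambda)_+].\tag{A4}$$

Both $\mathbb P(\zeta>\lambda)$ and $\mathbb E(\zeta-\lambda)_+^2$ are at most $e^{-\lambda^2/2}$. Another integration by parts yields

$$\mathbb E[\chi(\zeta-\lambda)_+]=\mathbb E\Big\langle\nabla\varphi,\ (\zeta-\lambda)_+z-\mathbf 1\{\zeta>\lambda\}\frac v{\|v\|}\Big\rangle\le C\sqrt d\,e^{-\lambda^2/4}.$$

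Since $\beta\le20\|v-z\|$, the last term of (A4) is at most $CDe^{-\lambda^2/4}$. Now $e^{-\lambda^2/4}=1/(2dm)$, $\lambda\ge1$ and $\|v\|\le D$. Therefore

$$\frac{v^\top Hv}{\lambda D}\le\operatorname{tr}H+\mathbb E\beta+\frac{CD}m .$$

Substituting (A3) proves (11). $\square$

## Appendix D

**Proof of Theorem 2.** Put $B_t=A_t^{-1}$, $v_t=B_t(x^*-x_t)$ and $e_t=f(x_t)-f(x^*)$. Let $g_t,H_t$ be the values of $g,H$ at $(x_t,A_t)$. Let $N$ be the first $t\le m$ with $\|A_t\|_F>10$ or $\|v_t\|>D$, and let $N=m+1$ if there is none.

All one-step estimates below are on the event $t<N$, and $\mathbb E_t$ denotes expectation given the past. The constants $C$ do not depend on $c_1$ or $C_1$. By Lemma 3 and the truncation rule,

$$\|\mathbb E_t\tilde H_t-H_t\|_F\le2\kappa M,\qquad \mathbb E_t\|\tilde H_t\|_F^2\le M,\qquad\|\kappa\tilde H_t\|\le\tfrac12 .\tag{A5}$$

*Step 1: the sizes of $A_t$ and $B_t$.* For $|y|\le1/2$ we have $(1+y)^{-2}\le1-2y+8y^2$. Together with $H_t\succeq0$ and (A5), this gives

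$$\mathbb E_t\|A_{t+1}\|_F^2\le(1+C\kappa^2)\|A_t\|_F^2 .$$

Next, $B_{t+1}=(I+\kappa\tilde H_t)B_t$. Lemma 4 gives

$$2\kappa\operatorname{tr}(B_t^\top H_tB_t)\le2\kappa\|B_t\|_F\le\kappa^2\|B_t\|_F^2+1,$$

and so $\mathbb E_t\|B_{t+1}\|_F^2\le(1+C\kappa^2)\|B_t\|_F^2+1$. Since $\kappa^2m\le c_1^2$, for small $c_1$ we obtain

$$\mathbb E\|A_N\|_F^2\le2,\qquad\mathbb E\|B_N\|_F^2\le2(d^2+m).\tag{A6}$$

*Step 2: the total curvature.* For $|y|\le1/2$ we have $\log(1+y)\ge y-y^2$. By (A5),

$$\mathbb E_t\log\det B_{t+1}-\log\det B_t\ge\kappa\operatorname{tr}H_t-C\kappa^2\sqrt d .$$

Also $\log\det B_1\ge0$ and $\log\det B_N\le\frac d2\log\|B_N\|_F^2$. Summing, and applying Jensen's inequality with (A6), gives

$$\kappa\,\mathbb E\sum_{t<N}\operatorname{tr}H_t\le Cd\Lambda .\tag{A7}$$

*Step 3: the distance to the minimizer.* By (6), $v_{t+1}=(I+\kappa\tilde H_t)(v_t+\eta\hat g_t)$. Thus

$$v_{t+1}-v_t=\eta\hat g_t+\kappa\tilde H_tv_t+\kappa\eta\tilde H_t\hat g_t.$$

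We have $\kappa\|v_t\|\le\eta$. By Lemma 3 and (A5), each of

$$\mathbb E_t\|v_{t+1}-v_t\|^2,\qquad \kappa\eta\,|\mathbb E_t\,v_t^\top\tilde H_t\hat g_t|,\qquad \kappa\,|v_t^\top(\mathbb E_t\tilde H_t-H_t)v_t|$$

is at most $C\eta^2$. Since $\kappa=\eta/(\lambda D)$, Lemma 4 gives

$$\begin{aligned}
\mathbb E_t\|v_{t+1}\|^2&\le\|v_t\|^2+2\eta\langle g_t,v_t\rangle+2\kappa v_t^\top H_tv_t+C\eta^2\\
&\le\|v_t\|^2-2\eta e_t+4\eta\operatorname{tr}H_t+C\eta D/m+C\eta^2 .
\end{aligned}$$

Sum over $t<N$, and use (A7), $\|v_1\|^2\le d$ and $\eta=c_1D/\sqrt m$. For small $c_1$ and large $C_1$,

$$\mathbb E\Big[\|v_N\|^2+2\eta\sum_{t<N}e_t\Big]\le d+CDd\Lambda^{3/2}+Cc_1D^2\le\frac{D^2}{50}.\tag{A8}$$

Apply Markov's inequality to (A6) and (A8). With probability at least $0.96$, $\|A_N\|_F\le10$ and the bracket in (A8) is at most $D^2$. On this event $N=m+1$, and convexity gives

$$f(\bar x)-f(x^*)\le\frac1m\sum_{t=1}^me_t\le\frac{D^2}{2\eta m}=\frac{D}{2c_1\sqrt m}.$$

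This proves (12).

*Part (a).* The count $\tilde O(d^2/\varepsilon^2)$ follows from (12). For the other count, let $m\ge d$ and $\mu=(d/m)^{1/4}$. Let $f_\mu$ be the average of $f$ over a ball of radius $\mu$. It is convex, and $f\le f_\mu\le f+\mu$.

For a uniformly random orthonormal basis $U$ of $\mathbb R^d$, the identity $\nabla f_\mu(x)=\frac d\mu\mathbb E[f(x+\mu u)u]$ of [7] shows that $\hat\nabla_Uf_i(x)$ has mean $\nabla f_\mu(x)$. Its second moment is at most $d(1+\mu^{-2})\le2d/\mu^2$. Run projected stochastic gradient descent on the unit ball, starting at $0$, with one new client per step. Its average iterate has expected error at most

$$\mu+\frac{\sqrt{2d}}{\mu\sqrt m}\le3(d/m)^{1/4}.$$

By Markov's inequality, $O(d/\varepsilon^4)$ clients suffice.

*Part (b).* Take an $\varepsilon/2$-net of the unit ball with at most $(5/\varepsilon)^d$ points. Split the clients into $O(d\log(5/\varepsilon))$ groups of size $O(\varepsilon^{-2})$, and estimate $f$ at each net point by the median of the group means. By Chebyshev's inequality, Hoeffding's inequality and a union bound, all estimates are accurate to $\varepsilon/4$ with probability at least $2/3$. The point with the smallest estimate is then an $\varepsilon$-minimizer. $\square$

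## Appendix E

**Proof of Theorem 3.** We use Assouad's method [22]. Put $\gamma=32\varepsilon^2/(L\sigma)\le1/2$ and $\omega^2=4dL/(\sigma\gamma)$. Fix $\theta\in\{0,1\}^d$.

A client draws a uniform pair $(j,b)\in\{1,\dots,d\}\times\{0,1\}$, and then a sign $\xi$ with mean $\gamma\mathbf 1\{b=\theta_j\}$. Its loss is

$$f_i(x)=\frac\sigma2\Big(1+\xi\cos\big(\omega x_j-\tfrac{\pi}{2}b\big)\Big)\in[0,\sigma].$$

The population objective is

$$f^\theta(x)=\frac\sigma2+\frac{\sigma\gamma}{4d}\sum_{j=1}^d\cos\big(\omega x_j-\tfrac\pi2\theta_j\big).$$

It is $L$-smooth, and its range has length $\sigma\gamma/2\le\Delta$. Moreover,

$$\|\nabla f^\theta(x)\|^2=8\varepsilon^2S_\theta(x),\qquad S_\theta(x)=\frac1d\sum_j\sin^2\big(\omega x_j-\tfrac\pi2\theta_j\big)\in[0,1].$$

Suppose $m\le2^{-15}dL^2\sigma^2/\varepsilon^4=d/(32\gamma^2)$. If $\theta$ and $\theta'$ differ in one coordinate, the laws of one client have Kullback–Leibler divergence at most $\gamma^2/d$. By Pinsker's inequality, the laws of all $m$ clients have total variation distance at most $1/8$.

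For any $x$, the $j$th terms of the sum for $\theta_j=0$ and $\theta_j=1$ add up to one. Hence, for uniform $\theta$ and any output $\hat x$,

$$\mathbb ES_\theta(\hat x)\ge\frac{1-1/8}2=\frac7{16}.$$

It follows that $\mathbb P(S_\theta(\hat x)>1/8)\ge5/14>1/3$. On this event $\|\nabla f^\theta(\hat x)\|>\varepsilon$. The algorithm therefore fails with probability more than $1/3$ for some $\theta$. $\square$

**Proof of Theorem 4.** Put $a=2\varepsilon$, $\rho=a+\tau\le1/2$ and $\nu=2a\tau\rho\le a/4$. For a unit vector $\theta$, define

$$N_\theta(x)=\max\{\langle w,x\rangle:\|w\|\le1,\ |\langle w,\theta\rangle|\le\tau\},$$

$$f^\theta(x)=\max\{-a,\ -a\langle\theta,x\rangle,\ N_\theta(x)-\rho\},\qquad f^0(x)=\max\{0,\|x\|-\rho\}.$$

The function $f^\theta$ is convex and 1-Lipschitz. Since $N_\theta(\theta)=\tau$, it attains its minimum $-a$ at $\theta$. Thus Assumption 3 holds.

Let $\mathcal T_\theta=\{x:|\langle\theta,x\rangle|\le\tau\|x\|\}$. On this set $N_\theta(x)=\|x\|$, and $\max\{-a,-a\langle\theta,x\rangle\}$ has absolute value at most $a\tau\|x\|$. If $\|x\|\ge2\rho$, both $f^\theta(x)$ and $f^0(x)$ therefore equal $\|x\|-\rho$. If $\|x\|<2\rho$, they differ by at most $\nu$. Hence

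$$|f^\theta-f^0|\le\nu\quad\text{on }\mathcal T_\theta .\tag{A9}$$

In particular, every point of $\mathcal T_\theta$ has error at least $a-\nu>\varepsilon$.

Let $\tilde f^\theta$ equal $f^0$ on $\mathcal T_\theta$ and $f^\theta$ elsewhere. With independent $\xi_i\sim\mathrm{Bernoulli}(\nu^2)$, define the clients by

$$f_i=\tilde f^\theta+\frac{\xi_i}{\nu^2}\big(f^\theta-\tilde f^\theta\big).$$

Their mean is $f^\theta$. By (A9), their pointwise variance is at most one, so Assumption 4 holds.

Suppose $m\le1/(8\nu^2)$. With probability at least $7/8$, all $\xi_i$ vanish and every client equals $\tilde f^\theta$.

Draw $\theta$ uniformly from the sphere. Consider the run of the algorithm, with the same random seed, in which every query is answered by $f^0$. Its queries and output are at most $Q+1$ points independent of $\theta$. By Fact 3, they all lie in $\mathcal T_\theta$, except with probability

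$$2(Q+1)e^{-d\tau^2/2}=\frac18 .$$

When both events occur, induction on the queries shows that the true run coincides with this run. Its output then lies in $\mathcal T_\theta$. So the algorithm fails with probability at least $3/4$ for some $\theta$, a contradiction.

We conclude that $m>1/(8\nu^2)$, which is the first inequality in (13). The second follows from $(2\varepsilon+\tau)^2\le9\max\{\varepsilon^2,\tau^2\}$. $\square$
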